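# A cube-root law for the number of exact samples needed to stabilize singularly perturbed parabolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wang and Fridman recently stabilized a singularly perturbed (SP) pair of reaction–diffusion equations by a digital controller running on the fast time scale $\varepsilon$. We determine how rarely this system can be measured when its growth rate is unbounded as $\varepsilon\to0$. The model is known, samples are exact, and the overshoot may be a sufficiently large fixed power of $1/\varepsilon$. Controllers may be nonlinear and infinite-dimensional, and may choose their sampling instants adaptively. Consider one detectable nonlocal measurement whose nonzero Fourier coefficients have density $d>0$ and decay at most polynomially. The least number of samples on $[0,T]$ is $(1+o(1))\theta^{-1}\ln(T/\theta)$, uniformly in $T\ge1$. Here $\theta^3=2\pi^2/(d^2H_\varepsilon)$, and $H_\varepsilon$ is the leading term of the sum of the unstable eigenvalues. For fixed $T$, this number is of order $\varepsilon^{-1/3}\ln(1/\varepsilon)$ for an unstable fast system, and $\varepsilon^{-1/6}\ln(1/\varepsilon)$ in the borderline nonstandard case. The same orders hold with two sensors if each also sees a positive density of modes that the other misses, as in the examples of Wang and Fridman.

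**Index Terms—** Distributed parameter systems, singular perturbations, sampled-data control, fundamental limitations.

## I. Introduction

SP parabolic systems describe diffusing quantities that evolve at very different speeds. Their digital control is demanding when the fast quantity is unstable, because an estimation error then doubles in a time of order $\varepsilon$. For SP ODEs, Khalil [2] treated nonstandard systems, in which the limiting fast equation does not determine the fast state. Fridman [3] gave a sampled-data design with a separate rate for each time scale. For sampled-data and event-triggered control of PDEs with one time scale, see [4]–[6].

Wang and Fridman [1] brought these directions together for two coupled reaction–diffusion equations. They update the control at intervals of order $\varepsilon$ and monitor the outputs continuously through event triggers. They use triggers because the residual modes in the fast samples obstruct the usual Halanay argument [1, Remark 6]. Their conditions are sufficient. They do not tell whether fast sampling is necessary, or whether the residual modes limit every controller.

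The closest results on sparse sampling concern reconstruction. Gilliam and Martin [7] related discrete observability to Dirichlet series. DeVore and Zuazua [8] recovered an initial temperature at the optimal rate from one sensor sampled at geometrically growing times; see also [9]. The idea of geometric sampling is theirs. In stabilization, however, the error must stay small between all consecutive samples, which limits the growth of the sampling times. Data-rate theorems such as [10] also give limits in terms of unstable eigenvalues, but they count bits and do not restrict exact samples.

In this paper we find the least number of exact samples for the system of [1], in the cases where its growth rate is unbounded as $\varepsilon\to0$ and with polynomial overshoot allowed. The contributions are as follows.

- For one sensor satisfying assumption (A1) below, every controller needs $(1-o(1))\theta^{-1}\ln(T/\theta)$ samples on $[0,T]$. The obstruction comes from the stable residual modes.
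- Under the further, necessary assumption (A2), a linear time-triggered controller with piecewise constant input attains this bound, including its constant. For an unstable fast system, it needs $O(\varepsilon^{-1/3}\ln(T/\varepsilon))$ samples and input updates. The design of [1] uses order $T/\varepsilon$ updates.
- With both sensors, a lower bound of the same order holds under assumption (A3). In the two examples of [1] with unstable fast dynamics, adding the slow sensor to the fast one saves asymptotically less than a factor of four.

Unlike the design of [1], our controller has unbounded memory. It also relies on exact data (see Remark 2). Its role is to show that the lower bound is sharp.

*Notations:* Let $\lambda_n=n^2\pi^2$ for $n\ge0$, $\phi_0=1$, and $\phi_n(x)=\sqrt2\cos(n\pi x)$ for $n\ge1$. The index is shifted by one from [1]. The norm of $L^2(0,1)^2$ is $\|\cdot\|$. We write $a_+=\max\{a,0\}$, $\ell=\ln(1/\varepsilon)$ and $\ell_k=\ln((k+2)/\varepsilon)$. Positive constants $c,C$ may change from line to line. They do not depend on $\varepsilon$, time, running indices, initial data or the controller. Throughout, $\varepsilon$ is sufficiently small and $o(1)$ refers to $\varepsilon\to0$.

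## II. Lower bounds on the number of samples

Subsection II-A states the problem and describes the spectrum. Subsections II-B and II-C construct solutions that a controller cannot distinguish from zero, for one and two sensors respectively. Subsection II-D collects the results.

### A. Problem formulation and modal decomposition

The system of [1] is

$$
\begin{aligned}
&z_t=z_{xx}-\rho z+\alpha v,\qquad \varepsilon v_t=v_{xx}-\gamma v+\beta z,\qquad x\in(0,1),\\
&z_x(0,t)=v_x(0,t)=0,\qquad z_x(1,t)=u_1(t),\qquad v_x(1,t)=u_2(t),
\end{aligned}\tag{1}
$$

where $\alpha\beta\ne0$. Its outputs are $y_z=\langle c_z,z\rangle$ and $y_v=\langle c_v,v\rangle$, where $c_z,c_v\in L^2(0,1)$ have Fourier coefficients $c_{z,n},c_{v,n}$. Write $X=(z,v)$ and $X_0=X(0)$, and let $S(t)$ be the free semigroup. The system is nonstandard if $\gamma=-\lambda_n$ for some $n$. We consider the two cases in which the following quantity is defined:

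$$
H_\varepsilon=\begin{cases}\varepsilon^{-1}\sum_n(-\gamma-\lambda_n)_+,&\gamma<0,\\[2pt] \sqrt{\alpha\beta/\varepsilon},&\gamma=0,\ \alpha\beta>0.\end{cases}\tag{2}
$$

In all other cases, Lemma 1 below bounds the growth rate uniformly in $\varepsilon$. Fix a decay rate $\delta>0$ and an exponent $K>0$.

**Definition 1.** A *strategy* chooses each sampling instant as an arbitrary function of the samples already received. It applies a locally bounded measurable input that depends causally on the samples. It may depend on $\varepsilon$ and on all system data. It is *admissible* if

$$
\|X(t)\|\le\varepsilon^{-K}e^{-\delta t}\|X_0\|\qquad\text{for all }t\ge0,\ X_0\in L^2(0,1)^2.\tag{3}
$$

Let $\mathfrak n_1(\varepsilon,T)$ be the least worst-case number of sampling instants in $[0,T]$ among admissible strategies using one given sensor $y_\bullet$, where $\bullet\in\{z,v\}$. Define $\mathfrak n_2(\varepsilon,T)$ in the same way when either or both sensors may be read at each instant.

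Choose $N_0$ such that

$$
\lambda_n+\gamma>0,\qquad -\lambda_n-\rho+\frac{\alpha\beta}{\lambda_n+\gamma}<-\delta\qquad(n\ge N_0).\tag{4}
$$

We will use the following assumptions.

- **(A1)** We have $c_{\bullet,n}\ne0$ for $n<N_0$. The set $\{n:c_{\bullet,n}\neq0\}$ has natural density $d>0$, and $|c_{\bullet,n}|\ge c(n+1)^{-C}$ on this set.
- **(A2)** The equality $(\lambda_n+\rho)(\lambda_n+\gamma)=\alpha\beta$ holds for at most one $n$.
- **(A3)** On a set $\mathcal N_z$ of density $d_z>0$, we have $c_{v,n}=0$ and $|c_{z,n}|\ge c(n+1)^{-C}$. The same holds with $z$ and $v$ exchanged on a set $\mathcal N_v$ of density $d_v>0$.

The first part of (A1) is the sensor assumption of [1]. The second part holds for the indicator of any proper subinterval with rational endpoints, since $nc_{\bullet,n}$ is then periodic for $n\geq1$. If (A2) fails, zero is an eigenvalue of geometric multiplicity two, so one sensor cannot suffice.

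The eigenvalues of (1) associated with $\phi_n$ solve

$$
(\sigma+\lambda_n+\rho)(\varepsilon\sigma+\lambda_n+\gamma)=\alpha\beta.\tag{5}
$$

The following lemma is proved in Appendix A.

**Lemma 1.** (a) If $\lambda_n+\gamma\ne0$, the roots of (5) are real and satisfy, uniformly in $n$,

$$
s_n=-\lambda_n-\rho+\frac{\alpha\beta}{\lambda_n+\gamma}+O(\varepsilon),\qquad f_n=-\frac{\lambda_n+\gamma}{\varepsilon}+O(1).
$$

If $\lambda_n+\gamma=0$, the roots are $\pm\sqrt{\alpha\beta/\varepsilon}+O(1)$. They are real if and only if $\alpha\beta>0$.

(b) Both components of each unit eigenvector $e_\sigma$ are multiples of $\phi_n$, with coefficients of modulus at least $c\varepsilon/(1+\lambda_n)$. Every state has an expansion $X=\sum\xi_\sigma e_\sigma$ with

$$
\|X\|^2\le2\sum|\xi_\sigma|^2\le C\varepsilon^{-1}\|X\|^2.
$$

For $u_1=0$ we have $\dot\xi_\sigma=\sigma\xi_\sigma+g_\sigma u_2$, where $c/(1+\lambda_n)\le|g_\sigma|\le C\varepsilon^{-3/2}$.

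(c) Under (A2), for each fixed $n_0$, the $2n_0$ eigenvalues with $n<n_0$ are at least $\varepsilon^C$ apart.

We fix $n_0\ge N_0$ such that $s_n\le-\delta-2$ and $s_n-s_{n+1}\ge n+1$ for $n\ge n_0$. If $\gamma<0$, let $\sigma_1>\dots>\sigma_m$ be the positive eigenvalues $f_n$. If $\gamma=0$, let $m=1$ and let $\sigma_1$ be the positive root for $n=0$. In both cases $\sum_{i\le m}\sigma_i=(1+o(1))H_\varepsilon$. Set

$$
\theta=\left(\frac{2\pi^2}{d^2H_\varepsilon}\right)^{1/3},\qquad \theta_*=\left(\frac{2\pi^2(d_z^{-2}+d_v^{-2})}{\sigma_1}\right)^{1/3}.\tag{6}
$$

### B. Analysis for one sensor

We start with the zero-data argument of information-based complexity [11]. Run an admissible strategy from $X_0=0$. By (3), the state and all samples vanish. We may assume that there are finitely many sampling instants $t_1<\dots<t_p$ in $[0,T]$. Put $t_{p+1}=T$.

Suppose that the free output from another initial state $X_0$ vanishes at $t_1,\dots,t_k$, where $0\le k\le p$. By induction on the samples, the strategy makes the same decisions before $t_{k+1}$ as in the zero run. The forced response of that run is zero. Hence

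$$
\|S(t_{k+1})X_0\|\le\varepsilon^{-K}\|X_0\|.\tag{7}
$$

The next lemma, proved in Appendix B, bounds the size of such initial states. It bounds a weighted sum over $k$, in which the large determinant factors telescope.

**Lemma 2.** Let $(\sigma_i)_{i\ge1}$ be real, with $\sigma_i-\sigma_{i+1}\ge1$ and $|\sigma_i|\le C(\varepsilon^{-1}+i^2)$. For $0\le k\le p$, there is a unique sum

$$
Y_k(t)=\sum_{i=1}^{k+1}a_{k,i}e^{\sigma_it},\qquad a_{k,1}=1,
$$

that vanishes at $t_1,\dots,t_k$. Put $\tau_0=0$, $\tau_j=t_j+j\varepsilon$, $\Delta_j=\tau_j-\tau_{j-1}$, and

$$
A_k=\max_i|a_{k,i}|,\qquad B_k=\sigma_1\tau_k-\sum_{i=2}^{k+1}\sigma_i\Delta_{k+2-i}.
$$

Then, for $\varepsilon\le\vartheta\le1$,

$$
\sum_{k=0}^pe^{-\vartheta k}(\ln A_k-B_k)\le C\vartheta^{-2}\ell.\tag{8}
$$

Assume (A1). Extend $\sigma_1,\dots,\sigma_m$ by the eigenvalues $s_n$ with $n\ge n_0$ and $c_{\bullet,n}\neq0$, in decreasing order. Lemma 2 applies, and $\sigma_i\sim-\pi^2i^2/d^2$ as $i\to\infty$, uniformly in $\varepsilon$.

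The corresponding eigenvectors $e_i$ belong to different Fourier modes, so they are orthonormal. Their outputs $o_i$ satisfy $(\varepsilon/(i+1))^C\le|o_i|\le C$. The state $X_0=\sum_i(a_{k,i}/o_i)e_i$ has free output $Y_k$. Thus (7) gives $\sigma_1t_{k+1}\le\ln A_k+C\ell_k$. Since $\sigma_1\varepsilon\le C$,

$$
\sum_{i=1}^{k+1}\sigma_i\Delta_{k+2-i}=\sigma_1\tau_{k+1}-B_k\le\ln A_k-B_k+C(k+1)\ell_k.\tag{9}
$$

Multiply by $e^{-\vartheta k}$, sum over $0\le k\le p$, and use (8):

$$
\sum_{j=1}^{p+1}\Delta_je^{-\vartheta(j-1)}F_{p+2-j}\le C\vartheta^{-2}\ell,\qquad F_j=\sum_{i=1}^j\sigma_ie^{-\vartheta(i-1)}.\tag{10}
$$

The sequence $\sigma_i$ changes sign once, so $F_j\ge\min\{\sigma_1,F_\infty\}$. Fix $\eta>0$ and take $\vartheta=(1+\eta)\theta$. Then

$$
F_\infty=(1+o(1))H_\varepsilon-(1+o(1))\frac{2\pi^2}{d^2\vartheta^3}
=H_\varepsilon\big(1-(1+\eta)^{-3}+o(1)\big).
$$

Therefore $F_j\ge c\theta^{-3}$ for all $j$, with $c$ depending on $\eta$. Since $\sum_j\Delta_j\ge T$, inequality (10) yields

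$$
T\le C\theta\ell\,e^{(1+\eta)\theta p}.\tag{11}
$$

### C. Analysis for two sensors

Assume (A3). Inequality (7) holds whenever both free outputs vanish at $t_1,\dots,t_k$. For each $\bullet\in\{z,v\}$, apply Lemma 2 to $\sigma_1$ followed by the $s_n$ with $n\in\mathcal N_\bullet$ and $n\ge n_0$. Mark the resulting quantities by a superscript. The state

$$
X_0=e_1+\sum_{\bullet\in\{z,v\}}o_1^\bullet\sum_{i=2}^{k+1}\frac{a^\bullet_{k,i}}{o_i^\bullet}e_i^\bullet\tag{12}
$$

has free outputs $o_1^zY_k^z$ and $o_1^vY_k^v$. Hence

$$
\sigma_1t_{k+1}\le\max_\bullet\ln A_k^\bullet+C\ell_k.
$$

For $k\ge1$, the equation $Y_k^\bullet(t_k)=0$ also gives $e^{\sigma_1t_k}\le k\min_\bullet A_k^\bullet$, because all the other exponents are negative. Adding the two logarithmic inequalities, we obtain

$$
\sigma_1\Delta_{k+1}+\sum_{i=2}^{k+1}(\sigma_i^z+\sigma_i^v)\Delta_{k+2-i}\le\sum_\bullet(\ln A_k^\bullet-B_k^\bullet)+C(k+1)\ell_k.
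$$

This holds for $k=0$ as well. It has the form (9), with a single positive term $\sigma_1$ and with $\sigma_i^z+\sigma_i^v\sim-\pi^2i^2(d_z^{-2}+d_v^{-2})$. The same summation gives (11) with $\theta_*$ in place of $\theta$.

### D. Main results

Both $\ln(1/\theta)$ and $\ln(1/\theta_*)$ are of order $\ell$, so the factor $C\ell$ in (11) is negligible after taking logarithms. Since $\eta$ is arbitrary, we obtain the following.

**Theorem 1.** Consider (1) in either case of (2), and fix $\delta,K>0$. Uniformly in $T\ge1$:

1. under (A1), $\ \mathfrak n_1(\varepsilon,T)\ge(1-o(1))\,\theta^{-1}\ln(T/\theta)$;
2. under (A3), $\ \mathfrak n_2(\varepsilon,T)\ge(1-o(1))\,\theta_*^{-1}\ln(T/\theta_*)$.

**Remark 1.** Theorem 1 does not count the transmissions of a trigger that watches the output continuously. However, the triggers of [1] have thresholds bounded below by a positive function of time. They cannot replace the samples counted here: (7) is homogeneous in $X_0$, and for small $X_0$ they remain silent along the solutions used above.

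In particular, under (A3), scaling down (12) with $k=1$ and $t_1=0$ delays the first event indefinitely while the state grows freely. The conclusion of [1, Theorem 2] should therefore be read with the additive, exponentially decaying term that appears in its proof.

## III. Sampled-data control under sparse measurements

We now attain the bound for one sensor. We choose the sampling instants, show that they determine the unstable modes accurately enough, and construct the input. Assume (A1) and (A2), and fix $0<\eta<1/10$. Constants may depend on $\eta$, except for the exponents in $\varepsilon^{\pm C}$.

### A. Construction of the sampling instants

Let $\mathcal S$ consist of the $q=2n_0$ eigenvalues with $n<n_0$. Choose $\delta'\in(\delta,\delta+1)$ such that (4) still holds with $\delta'$. Let $\mathcal U\subset\mathcal S$ consist of the eigenvalues with real part greater than $-\delta'$. All of them have $n<N_0$. Denote the corresponding spectral projection by $\Pi$.

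There is at most one nonreal pair of eigenvalues. Its imaginary parts $\pm\Omega$ are of order $\varepsilon^{-1/2}$. Call a step $h$ *regular* if $h\ge2\varepsilon^2$ and, when this pair exists, $|\sin(\Omega h)|\ge\varepsilon^2$. Every interval $[(1-\eta)\bar h,\bar h]$ with $\bar h\ge c\varepsilon$ contains a regular step. For such a step and any two eigenvalues,

$$
\varepsilon^2\min\{1,|\sigma-\sigma'|\}\le\frac{|e^{\sigma h}-e^{\sigma'h}|}{e^{h\max\{\operatorname{Re}\sigma,\operatorname{Re}\sigma'\}}}\le(2+h)\min\{1,|\sigma-\sigma'|\}.\tag{13}
$$

The lower bound follows from $1-e^{-x}\ge\frac12\min\{1,x\}$ for real eigenvalues, and from the condition on the sine otherwise.

Put $\vartheta=(1-3\eta)\theta$ and $T_*=\theta\ell^{3/2}$. The sampling set $\mathcal T$ is the union of two families.

*Main samples.* For $j\ge0$, let $T_j=\theta(1+\eta)^j$ and choose a regular step $h_j\in[(1-\eta)\vartheta T_j,\vartheta T_j]$. Sample at all multiples of $h_j$ in

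$$
[(1-\eta^2)T_j,\ (1+\eta+\eta^2)T_j].
$$

For $T_j\le t<T_{j+1}$, write $h(t)=h_j$. Then $\vartheta t/2\le h(t)\le\vartheta t$. Every multiple of $h(t)$ within $\eta^2/\vartheta$ steps of $t$ belongs to $\mathcal T$.

*Initial samples.* Consider each eigenvalue $\sigma$ that tends to $+\infty$ as $\varepsilon\to0$, and each $p\in\{1,2,4,\dots\}$ with $3p^2/\sigma\le T_*$. Choose a regular step $h\in[p/(2q\sigma),p/(q\sigma)]$, and sample at its multiples in $(0,12p^2/\sigma]$.

Each pair $(\sigma,p)$ contributes at most $24qp$ points. Thus there are at most $C\sqrt{H_\varepsilon T_*}\le C\theta^{-1}\ell^{3/4}$ initial samples. Each main block has at most $(\eta+2\eta^2)/((1-\eta)\vartheta)+1$ points. Consequently, uniformly in $T\ge1$,

$$
\#(\mathcal T\cap[0,T])\le(1+O(\eta)+o(1))\,\theta^{-1}\ln(T/\theta),\tag{14}
$$

with an absolute constant in $O(\eta)$.

### B. Estimation of the unstable modes

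List the eigenvalues of both branches with $n\ge n_0$ and $c_{\bullet,n}\ne0$ as $-\mu_1\ge-\mu_2\ge\cdots$. The fast ones are below $-c/\varepsilon$, whereas $\theta^{-2}=O(\varepsilon^{-2/3})$. Hence, for $i\le C/\theta$, only slow eigenvalues occur, and

$$
\mu_{i+1}-\mu_i\ge i,\qquad \mu_i=\pi^2i^2/d^2+o(\theta^{-2}).\tag{15}
$$

A free output has the form

$$
y(t)=\sum_{\sigma\in\mathcal S}a_\sigma e^{\sigma t}+\sum_{i\ge1}a_ie^{-\mu_it}.
$$

By Lemma 1(b) and the Cauchy–Schwarz inequality, the moduli of its coefficients sum to at most $C\varepsilon^{-1/2}\|X_0\|$. We scale $X_0$ so that this bound equals one. Fix $t\ge0$ and suppose that $y$ vanishes on $\mathcal T\cap[0,t]$.

We use annihilating polynomials, as in Prony's method. If $y$ vanishes at $\tau+jh$ for $0\le j\le\deg Q$, then

$$
\sum_{\sigma\in\mathcal S}a_\sigma e^{\sigma\tau}Q(e^{\sigma h})+\sum_ia_ie^{-\mu_i\tau}Q(e^{-\mu_ih})=0.\tag{16}
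$$

To allow for residual eigenvalues close to $\mathcal S$, introduce the weights

$$
w_i=\prod_{\sigma\in\mathcal S}\min\{1,|\sigma+\mu_i|\}.
$$

The factors with $\sigma\in\mathcal U$ equal one. For $\sigma\in\mathcal U$ and an integer $p\ge0$, take

$$
Q(x)=(x-1)^p\prod_{\sigma'\in\mathcal S\setminus\{\sigma\}}(x-e^{\sigma'h}).
$$

If $h$ is regular and $y$ vanishes at $\tau,\dots,\tau+(p+q-1)h$, then (13), (16) and Lemma 1(c) give

$$
|a_\sigma|e^{\tau\operatorname{Re}\sigma}|e^{\sigma h}-1|^p\le\varepsilon^{-C}(2+h)^qe^{hE_\sigma}\sum_iw_i|a_i|e^{-\mu_i\tau}(\mu_ih)^p,\tag{17}
$$

where

$$
E_\sigma=\sum_{\sigma'\in\mathcal S\setminus\{\sigma\}}\big[(\operatorname{Re}\sigma')_+-\max\{\operatorname{Re}\sigma,\operatorname{Re}\sigma'\}\big].
$$

We claim that

$$
|a_\sigma|e^{t\operatorname{Re}\sigma}\le\varepsilon^{-C}e^{-\delta't},\qquad\sigma\in\mathcal U.\tag{18}
$$

First let $t\le T_*$, and note that $T_*\le1$. The claim is immediate if $\operatorname{Re}\sigma$ stays bounded. Otherwise $\sigma$ is real and tends to $+\infty$, and the claim is immediate for $t\le3/\sigma$.

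For larger $t$, choose $p\in\{1,2,4,\dots\}$ with $3p^2/\sigma\le t\le12p^2/\sigma$. Apply (17) to the last $p+q$ points up to $t$ of the corresponding initial lattice. Then $\tau>t-(p+q)h\ge ph$ and $E_\sigma\le0$. Moreover,

$$
e^{-\mu\tau}(\mu h)^p\le\Big(\frac{ph}{e\tau}\Big)^p\le e^{-p},\qquad (1-e^{-\sigma h})^{-p}\le(1-e^{-p/(2q)})^{-p}\le C.
$$

Thus $|a_\sigma|e^{\sigma t}\le\varepsilon^{-C}e^{q\sigma h-p}\le\varepsilon^{-C}$, which gives (18).

For later times we need a sharp estimate of the residual modes. It is proved in Appendix C.

**Lemma 3.** With the above normalization, if $t\ge T_*$ and $y$ vanishes on $\mathcal T\cap[0,t]$, then

$$
\sum_iw_i|a_i|e^{-(1-\eta)\mu_it}\le2\exp\big(-(1-\eta)^2H_\varepsilon\theta t\big).
$$

Let $t\ge T_*$. Apply (17) with $p=0$ to the last $q$ multiples of $h=h(t)$ up to $t$. Then $\tau\ge(1-\eta)t$ and $(q-1)h\le t-\tau\le qh$. It follows that

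$$
hE_\sigma+(t-\tau)\operatorname{Re}\sigma\le h\sum_{\sigma'\in\mathcal S}(\operatorname{Re}\sigma')_+\le(1-3\eta+o(1))H_\varepsilon\theta t.
$$

By Lemma 3, the left side of (18) is at most $\varepsilon^{-C}(2+t)^qe^{-\eta H_\varepsilon\theta t}$. Since $H_\varepsilon\theta\to\infty$, this proves (18).

By (A1) and Lemma 1(b), each eigenvector for $\mathcal U$ has output of modulus at least $c\varepsilon$. Undoing the normalization, we conclude that

$$
y=0\text{ on }\mathcal T\cap[0,t]\quad\Longrightarrow\quad\|S(t)\Pi X_0\|\le\varepsilon^{-C}e^{-\delta't}\|X_0\|.\tag{19}
$$

### C. Controller construction and stability analysis

Write $\mathcal T=\{t_1<t_2<\cdots\}$ and $t_0=0$. The controller subtracts the known response to its own input from each sample, and so obtains the free output at that instant.

Let $W_k$ be the space of initial states whose free outputs vanish at $t_1,\dots,t_k$. Let $R_k$ be the orthogonal projection onto $W_k^\perp$, with $R_0=0$. Then $R_kX_0$ is a linear function of the first $k$ free-output samples. By (19) and continuity,

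$$
\|S(t)\Pi(I-R_k)X_0\|\le\varepsilon^{-C}e^{-\delta't}\|X_0\|,\qquad t_k\le t\le t_{k+1}.\tag{20}
$$

At time $t_k$, the controller computes the correction

$$
J_k=S(t_k)\Pi(R_k-R_{k-1})X_0.
$$

Using (20) for $k-1$ and $k$ gives $\|J_k\|\le\varepsilon^{-C}e^{-\delta't_k}\|X_0\|$.

For $J\in\operatorname{Ran}\Pi$, consider inputs with $u_1=0$ and with $u_2$ consisting of $|\mathcal U|$ consecutive constant pieces of length $\varepsilon^2$, followed by zero. Steering $\Pi X$ from $J$ to zero requires solving a Vandermonde system with nodes $e^{\sigma\varepsilon^2}$, $\sigma\in\mathcal U$, and row factors $g_\sigma\int_0^{\varepsilon^2}e^{\sigma s}ds$.

By Lemma 1(b),(c), this system has a unique solution, of size at most $\varepsilon^{-C}\|J\|$. Uniqueness makes the solution real and linear in $J$. During the input, each coordinate with index $n$ is bounded by $\varepsilon^{-C}\|J\|/(1+\lambda_n)$. Afterwards only eigenvalues outside $\mathcal U$ remain. The resulting trajectory therefore satisfies

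$$
\|Z_J(t)\|\le\varepsilon^{-C}e^{-\delta't}\|J\|.
$$

The controller starts the input associated with $J_k$ at each $t_k$, adding inputs that overlap. For $t_k\le t<t_{k+1}$, superposition gives

$$
X(t)=S(t)(I-\Pi)X_0+S(t)\Pi(I-R_k)X_0+\sum_{j\le k}Z_{J_j}(t-t_j).
$$

Lemma 1(b) bounds the first term by $C\varepsilon^{-1/2}e^{-\delta't}\|X_0\|$, and (14) gives $k\le\varepsilon^{-1}(1+t)$. Hence

$$
\|X(t)\|\le\varepsilon^{-C}(1+t)e^{-\delta't}\|X_0\|\le\varepsilon^{-K_0}e^{-\delta t}\|X_0\|,
$$

with $K_0$ independent of $\eta$. Letting $\eta$ tend to zero sufficiently slowly with $\varepsilon$, and combining (14) with Theorem 1, we arrive at the sharp result.

**Theorem 2.** Consider (1) in either case of (2). Fix $\delta>0$ and assume (A1) and (A2). There is $K_0$ such that, for every fixed $K\ge K_0$,

$$
\mathfrak n_1(\varepsilon,T)=(1+o(1))\left(\frac{d^2H_\varepsilon}{2\pi^2}\right)^{1/3}\ln\big(TH_\varepsilon^{1/3}\big),
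$$

uniformly in $T\ge1$. This count is attained by a linear strategy that does not depend on $T$ and whose sampling instants are fixed in advance. It has $u_1=0$ and a piecewise constant $u_2$, with at most $2n_0+1$ switches per sample. If (A3) also holds, then

$$
cH_\varepsilon^{1/3}\ln(TH_\varepsilon)\le\mathfrak n_2(\varepsilon,T)\le CH_\varepsilon^{1/3}\ln(TH_\varepsilon).
$$

**Remark 2.** Exact data are essential for the upper bound. Suppose that samples carry errors of size at most $\nu$, and require $\|X(t)\|\le\varepsilon^{-K}(\|X_0\|+\nu)$ for all $\nu\ge0$. Let $t_k$ be the sampling instants of the zero run. Errors of size $O(1)$ can erase the first $k$ samples generated by $X_0=e^{-\sigma_1t_k}e_1$. Hence $\sigma_1(t_{k+1}-t_k)\le C\ell$. For $\gamma<0$, noise thus forces sampling on the time scale $\varepsilon$ used in [1], up to a logarithm.

## IV. Examples

The sensors in [1, Section IV] are $c_z=\chi_{[0.1,0.5]}$ and $c_v=\chi_{[0.4,0.9]}$. For $n\ge1$,

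$$
c_{z,n}=\frac{2\sqrt2}{\pi n}\cos\frac{3\pi n}{10}\sin\frac{\pi n}{5},\qquad c_{v,n}=\frac{2\sqrt2}{\pi n}\cos\frac{13\pi n}{20}\sin\frac{\pi n}{4}.
$$

Thus $c_{z,n}=0$ exactly when $5\mid n$, and $c_{v,n}=0$ exactly when $n\equiv0,4,8,10,12,16\pmod{20}$. The sensor $y_v$ has $d=7/10$. Assumption (A3) holds with $d_z=1/5$ and $d_v=1/10$.

The first two rows below are parameter sets from [1]. The last is their third set with $\gamma$ lowered from $0.1$ to $0$. With $\delta=0.3$ and $N_0=2$, conditions (4), (A1) and (A2) hold in every row. For fixed $T\ge1$ and $K\ge K_0$, the table gives the leading coefficients of the sample counts.

| $(\alpha,\beta,\rho,\gamma)$ | Order | $\mathfrak n_1$ for $y_v$ (rounded) | $\mathfrak n_2$ (lower bound) |
|---|---|---|---|
| $(-8,\,10,\,-3\pi,\,-\pi^2)$ | $\varepsilon^{-1/3}\ln(1/\varepsilon)$ | $0.209$ | $0.052$ |
| $(\pi,\,\pi(\pi-1),\,-3\pi,\,-\pi)$ | $\varepsilon^{-1/3}\ln(1/\varepsilon)$ | $0.142$ | $0.036$ |
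| $(5,\,6,\,-10,\,0)$ | $\varepsilon^{-1/6}\ln(1/\varepsilon)$ | $0.086$ | $0.021$ |

The first and third systems are nonstandard. In every row $m=1$, so

$$
\limsup_{\varepsilon\to0}\frac{\mathfrak n_1}{\mathfrak n_2}\le(0.49\cdot125)^{1/3}<4.
$$

## V. Conclusions

In the cases (2), under (A1) and (A2), we found the asymptotically least number of exact samples of one sensor that stabilize (1) with polynomial overshoot. The residual modes force a number of samples governed by the cube root of the sum of the unstable eigenvalues. Under (A3), a second sensor can change only the constant. The exact constant for two sensors, and the least number of samples for controllers of fixed dimension, remain open.

## Appendix

### A. Proof of Lemma 1

With $\zeta=\sigma+\lambda_n+\rho$, equation (5) becomes

$$
\varepsilon\zeta^2+\Gamma_n\zeta-\alpha\beta=0,\qquad \Gamma_n=\lambda_n+\gamma-\varepsilon(\lambda_n+\rho).
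$$

If $\lambda_n+\gamma\ne0$, then $|\lambda_n+\gamma|\ge c(1+\lambda_n)$ and $\Gamma_n=(\lambda_n+\gamma)(1+O(\varepsilon))$. The quadratic formula gives (a), in this case and in the case $\lambda_n+\gamma=0$.

The eigenvectors are multiples of $(\alpha,\zeta)\phi_n$. If $\lambda_n+\gamma\neq0$, the two values of $|\zeta|$ have orders $(1+\lambda_n)^{-1}$ and $(1+\lambda_n)/\varepsilon$. Otherwise both roots and their difference have order $\varepsilon^{-1/2}$. This gives the bound on the components. It also shows that the $2\times2$ matrix $V_n$ of unit eigenvectors satisfies $c\sqrt\varepsilon\le|\det V_n|\le1$. The coefficients $g_\sigma$ are the entries of $V_n^{-1}(0,\phi_n(1)/\varepsilon)^{\mathrm T}$. Part (b) follows.

Each eigenvalue has a convergent Laurent expansion in $\sqrt\varepsilon$ with finite principal part. For (c), it therefore suffices to exclude a branch $\sigma(\varepsilon)$ common to two indices $n\ne n'$. Viewing (5) as a quadratic in $\lambda$, such a branch satisfies

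$$
(1+\varepsilon)\sigma=b:=-(\lambda_n+\lambda_{n'}+\rho+\gamma).
$$

Then $(\sigma+\lambda_n+\rho)(b-\sigma+\lambda_n+\gamma)=\alpha\beta$, so $\sigma$ takes at most two values. This forces $b=0$ and $\sigma=0$, contrary to (A2). ∎

### B. Proof of Lemma 2

We use two classical facts.

- A nonzero real exponential sum has at most as many real zeros, counted with multiplicity, as there are sign changes in its coefficients ordered by exponent [12, Part V].
- For strictly decreasing $\sigma_i$ and $r_j$, all minors of $(e^{\sigma_ir_j})$ are positive. The determinant of such a matrix is at most the product of a leading principal minor and the complementary principal minor. This is the generalized Hadamard inequality [13, Chapter II].

In particular, $Y_k$ exists and is unique. Its coefficients alternate strictly, and its only real zeros are the $k$ prescribed ones, all simple.

*Step 1: separating the zeros.* Move one zero $t_j$ to the right, to a point $t_j'$ before the next zero. Call the new normalized sum $\tilde Y$. The difference $\tilde Y-Y_k$ has $k$ terms and vanishes at the $k-1$ unchanged zeros. Its coefficients therefore alternate, and these zeros are simple and are its only ones.

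At $t_j'$ the difference equals $-Y_k(t_j')$. Both functions have $k-j$ zeros to the right of $t_j'$, so the difference is negative near $+\infty$. Its leading coefficient thus has the sign of $a_{k,2}$. Hence no $|a_{k,i}|$ decreases.

Moving the zeros one at a time, starting with the largest, we may bound $A_k$ by the largest coefficient modulus of the normalized sum $Y$ with zeros $\tau_1,\dots,\tau_k$. The points $\tau_j$ are at least $\varepsilon$ apart.

*Step 2: a telescoping bound.* Write $D(\sigma;r)=\det(e^{\sigma_ir_j})$ and $P(\sigma;r)=D(\sigma;r)e^{-\sum\sigma_ir_i}$. Put $P_0=1$ and

$$
P_k=P(\sigma_1,\dots,\sigma_k;\tau_k,\dots,\tau_1)\in(0,1].
$$

By Cramer's rule,

$$
Y(t)=\frac{D(\sigma_1,\dots,\sigma_{k+1};t,\tau_k,\dots,\tau_1)}{D(\sigma_2,\dots,\sigma_{k+1};\tau_k,\dots,\tau_1)}.
$$

For $t\le0$, move the first column of the numerator to the end and split off the last diagonal entry by Hadamard's inequality. To bound the denominator from below, split off the first diagonal entry of the determinant defining $P_{k+1}$. Since $B_k=\sum_{i\le k}(\sigma_i-\sigma_{i+1})\tau_{k+1-i}$, we obtain

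$$
|Y(t)|\le e^{\sigma_{k+1}t+B_k}P_k/P_{k+1},\qquad t\le0.
$$

Let $R=1+\max_{i\le k+1}|\sigma_i|$, and evaluate this bound at $t=-j/(2R)$ for $0\le j\le k$. The nodes $e^{-\sigma_i/(2R)}$ lie in $(0,2)$ and are at least $1/(4R)$ apart. The coefficient moduli of each of their Lagrange polynomials sum to at most $(12R)^k$. With $L_k=-\ln P_k\ge0$, it follows that

$$
\ln A_k-B_k\le L_{k+1}-L_k+Ck\ell_k.\tag{21}
$$

*Step 3: a bound on $L_k$.* Let $r_1>\dots>r_k$. Divide column $j$ of $(e^{\sigma_ir_j})$ by $e^{\sigma_kr_j}$ and subtract adjacent columns. This gives the classical recursion

$$
P(\sigma_1,\dots,\sigma_k;r)=\int P(\sigma_1,\dots,\sigma_{k-1};u)\prod_{j<k}(\sigma_j-\sigma_k)e^{-(\sigma_j-\sigma_k)(r_j-u_j)}\,du,
$$

where the integral is over $r_{j+1}<u_j<r_j$.

If the gaps of $r$ are at least $k\xi$, restrict the integral to $r_j-\xi<u_j<r_j$. The gaps of $u$ are then at least $(k-1)\xi$, and the product integrates to at least $(1-e^{-\xi})^{k-1}$. By induction, $P\ge(1-e^{-\xi})^{k(k-1)/2}$. Taking $\xi=\varepsilon/k$ gives $L_k\le Ck^2\ell_k$.

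Finally, with $x=e^{-\vartheta}$,

$$
\sum_{k=0}^px^k(L_{k+1}-L_k)=(1-x)\sum_{k=1}^px^{k-1}L_k+x^pL_{p+1}\le C\vartheta^{-2}\ell.
$$

Also $\sum_kx^kk\ell_k\le C\vartheta^{-2}\ell$. Summing (21) with weights $x^k$ proves (8). ∎

### C. Proof of Lemma 3

We weight the coefficients so that none of the first $O(1/\theta)$ of them can carry a significant part of the total. Choose $a>0$ with $\int_0^aue^{-u}du>1-\eta$, and put

$$
\omega=(1+\eta)\vartheta\le\theta,\qquad r=\lfloor\eta^2/(4\vartheta)\rfloor,\qquad N=r+\lceil a/\omega\rceil.
$$

Let $\kappa_i=(1-\eta)te^{-\omega(i-1)}$ for $i\le N$, and $\kappa_i=0$ for $i>N$. For $i\le N$ we have $\kappa_i\ge ct\ge\theta$. Let $\Psi$ be continuous and piecewise linear, with $\Psi(\mu_1)=0$ and slope $\kappa_i$ on $(\mu_i,\mu_{i+1})$. Define

$$
b_i=w_i|a_i|e^{-\Psi(\mu_i)}.
$$

Since $\Psi(\mu)\le(1-\eta)t\mu$, it suffices to bound the finite quantity $\sum_ib_i$.

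*Step 1: a local identity.* Fix $i\le N-r$. Put $h=h(\kappa_i)$ and $I=\{l\ge1:0<|l-i|\le r\}$. Choose a multiple $\tau$ of $h$ within distance $h$ of $\kappa_i-rh$, and let

$$
Q(x)=\prod_{\sigma\in\mathcal S}(x-e^{\sigma h})\prod_{l\in I}(x-e^{-\mu_lh}).
$$

The points $\tau+jh$, $0\le j\le\deg Q$, lie within $r+q+1\le\eta^2/\vartheta$ steps of $\kappa_i$. They therefore belong to $\mathcal T\cap[0,t]$. Define

$$
\psi(\mu)=\mu\tau+h\sum_{l\in I}\min\{\mu,\mu_l\}+h\sum_{\sigma\in\mathcal S}\min\{\mu,-\operatorname{Re}\sigma\},\qquad G=\psi-\Psi.
$$

Equations (13), (15) and (16) give

$$
b_i\le\big((2+h)\varepsilon^{-2}\big)^{q+2r}\sum_{|l-i|>r}b_l\,e^{G(\mu_i)-G(\mu_l)}.\tag{22}
$$

*Step 2: growth of $G$ away from $\mu_i$.* Consider the interval $(\mu_{i+j},\mu_{i+j+1})$, and write $j'=\min\{|j|,r\}$. The slope of $\psi$ there is $\kappa_i-\operatorname{sgn}(j)j'h$, with an error of at most $(q+2)h$. Since $h\le\vartheta\kappa_i$ and $\omega r\le\eta^2/2$,

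$$
\kappa_{i+j}\le\kappa_i-(1+\eta/2)j'h\quad(j\ge0),\qquad
\kappa_{i+j}\ge\kappa_i+(1+\eta)j'h\quad(j<0).
$$

Thus the slope of $G$ in the direction away from $\mu_i$ is at least $(\eta j'/2-q-2)h$. This is positive for $|j|>r$.

If $|l-i|>r$, the segment from $\mu_i$ to $\mu_l$ contains at least $r/2$ intervals with $r/2\le|j|\le r$. By (15), their total length is at least $r^2/8$. Since $r\ge c/\theta$, $\mu_{N+1}\le C\theta^{-2}$ and $h\ge c\theta t$,

$$
G(\mu_l)-G(\mu_i)\ge h\Big(\frac{\eta r^3}{32}-(q+2)\mu_{N+1}\Big)\ge c\theta^{-2}t.
$$

*Step 3: absorption.* The logarithm of the prefactor in (22) is at most $C\theta^{-1}(\ell+\theta t)$. This bound and $\ln(2N)$ are both $o(\theta^{-2}t)$, uniformly for $t\ge\theta\ell^{3/2}$. Hence $b_i\le(2N)^{-1}\sum_lb_l$ for every $i\le N-r$. Summing over these $i$ gives

$$
\sum_lb_l\le2\sum_{l>N-r}b_l\le2e^{-\Psi(\mu_{N-r+1})}.
$$

Finally, (15) and summation by parts yield

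$$
\Psi(\mu_{N-r+1})=(1-\eta)t\,\frac{2\pi^2}{d^2\omega^2}\Big(\int_0^aue^{-u}du+o(1)\Big)\ge(1-\eta)^2H_\varepsilon\theta t,
$$

where we used $\omega\le\theta$ and $2\pi^2/d^2=H_\varepsilon\theta^3$. ∎

## References

[1] P. Wang and E. Fridman, "Constructive continuous and sampled-data control of nonstandard singularly perturbed parabolic systems," arXiv:2611.30841, 2026.

[2] H. K. Khalil, "Feedback control of nonstandard singularly perturbed systems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[3] E. Fridman, "Robust sampled-data $H_\infty$ control of linear singularly perturbed systems," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[4] E. Fridman and A. Blighovsky, "Robust sampled-data control of a class of semilinear parabolic systems," *Automatica*, vol. 48, 2012.

[5] R. Katz and E. Fridman, "Finite-dimensional control of the heat equation: Dirichlet actuation and point measurement," arXiv:2011.07256, 2020.

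[6] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069, 2026.

[7] D. S. Gilliam and C. Martin, "Discrete observability and Dirichlet series," *Syst. Control Lett.*, vol. 9, pp. 345–348, 1987.

[8] R. DeVore and E. Zuazua, "Recovery of an initial temperature from discrete sampling," *Math. Models Methods Appl. Sci.*, vol. 24, 2014.

[9] R. Aceska, A. Arsie, and R. Karki, "On near-optimal time sampling for initial data best approximation," *Le Matematiche*, vol. 74, pp. 173–190, 2019.

[10] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[11] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[12] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.

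[13] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, rev. ed. AMS Chelsea, 2002.
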